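\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{protocol}{Protocol}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Mh}{M_{\mathrm{hbc}}}
\newcommand{\Mm}{M_{\mathrm{mal}}}
\newcommand{\F}{\mathbf{F}}

\begin{document}

\title{On the Second-Order Rate and Security Exponent of 1-Private Oblivious Transfer over the Degraded Wiretapped Binary Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider string oblivious transfer (OT) from Alice to Bob over a binary erasure channel BEC($\epsilon_1$) whose output reaches an eavesdropper Eve through a BEC($\epsilon_2$), with $0<\epsilon_1,\epsilon_2<1$. Alice does not collude with Eve, and secrecy from Eve is required when both users follow the protocol. The honest-but-curious capacity is known to be $C=\min\{\epsilon_1,\epsilon_2(1-\epsilon_1)\}$. For fixed leakages to Bob and Eve, with the other errors at most $1/\sqrt n$, we show that the largest string length for $n$ channel uses is $nC+a\sqrt n+O(\log n)$. The coefficient $a$ is explicit and is the same for honest-but-curious and malicious users. When $\epsilon_1<\epsilon_2(1-\epsilon_1)$, we find the largest length in both models to within a constant number of bits, for every total error between $2^{-\kappa n}$ and $1/2$, where $\kappa>0$ depends on the channel. In that regime we also find the exact rate when the leakage to Bob must decay with a given small exponent and the other errors are small constants. This rate is $C$ for honest-but-curious users and is strictly smaller for malicious users.
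\end{abstract}

\section{Introduction}
\label{sec:intro}

In 1-of-2 string oblivious transfer, Alice holds two strings and Bob selects one of them. He should receive that string and learn nothing about the other, and Alice should not learn his selection. Every two-party secure computation can be built from OT~\cite{Kilian}, and OT can be built from a noisy channel~\cite{CK}. The largest string length per channel use is the OT capacity~\cite{NW}. Ahlswede and Csisz\'ar~\cite{AC} determined it for the erasure channel when the users are honest-but-curious. Pinto et al.~\cite{PDMN} and Dowsley and Nascimento~\cite{DN}, building on Cr\'epeau and Savvides~\cite{CS}, reached the same rate for malicious users, who may deviate from the protocol.

Mishra, Dey, Prabhakaran and Diggavi~\cite{MDPD15} added an eavesdropper who sees Bob's output through a second erasure channel. For honest-but-curious users who do not collude with her (1-privacy), they proved
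\[
\min\{\epsilon_1,\tfrac13\epsilon_2(1-\epsilon_1)\}\le C\le\min\{\epsilon_1,\epsilon_2(1-\epsilon_1)\}.
\]
Their journal paper~\cite{MDPD17} leaves malicious users on this channel for future study. Pei, Kang and Liu~\cite{PKL} showed that the upper bound is achievable for honest-but-curious users. Thus the best known estimate of the largest string length is $nC+o(n)$.

Finer results exist for related problems. Tyagi and Watanabe~\cite{TW} gave single-shot converses for key agreement and two-party OT, and Hayashi, Tyagi and Watanabe~\cite{HTW16} studied the second-order rate of key agreement. For the transfer of quantum states over a quantum erasure channel, with no eavesdropper, Chou~\cite{Chou} found the exact message size for honest-but-curious users. His bounds for malicious users differ at order $\sqrt n$. We know of no earlier determination of a second-order term for malicious OT over an erasure channel, even without an eavesdropper.

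Here we determine the $\sqrt n$ term for the degraded wiretapped channel under 1-privacy, for both kinds of users, when the leakages to Bob and Eve are fixed and the other errors vanish (Theorem~\ref{thm:second}). When $\epsilon_1<\epsilon_2(1-\epsilon_1)$, we locate the optimal length under a total error constraint to within a constant, even for errors that decay with a small exponent (Theorem~\ref{thm:sharp}). In that regime we also show where the two kinds of users differ. An honest Bob can give up when the channel has erased too few bits, so leakage can be exchanged for a small probability of failure. A malicious Bob can fake erasures, and we prove that such an exchange then gains at most $10\sqrt n+O(1)$ bits in any protocol.

Our protocol uses several earlier ideas. The two lists, with received bits planted in the erased one, come from~\cite{CS,DN}. The secret bit that swaps the strings comes from~\cite{PKL}, and the use of common positions in both keys from~\cite{MDPD15,PKL}. In place of interactive hashing we split a challenge as in the proofs of partial knowledge of Cramer, Damg{\aa}rd and Schoenmakers~\cite{CDS}. What gives the sharp bounds is that the tests adapt to the realized number of erasures, reveal only a hash to Eve, and let Bob misplace $r$ erasures with probability exponentially small in $r$, already for constant $r$.

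Section~\ref{sec:problem} defines the problem and Section~\ref{sec:results} states the results. Sections~\ref{sec:ach} and~\ref{sec:conv} give achievability and converse bounds, which are combined in Section~\ref{sec:proofs}.

\section{Problem Statement}
\label{sec:problem}

Alice's channel input $X\in\{0,1\}$ passes through a BEC($\epsilon_1$) to give Bob's output $Y$. Then $Y$ passes through an independent BEC($\epsilon_2$) to give Eve's output $Z$. Erasures are written $\bot$. Put
\[
p=\epsilon_1,\qquad q=\epsilon_2(1-\epsilon_1),\qquad C=\min\{p,q\}.
\]
We assume throughout that $0<C<1-p$. This holds for all $0<\epsilon_1,\epsilon_2<1$, and also for $\epsilon_2=1$ with $0<\epsilon_1<\frac12$.

Among $n$ channel uses, let $N_1$ count those erased for Bob, and let $N_2$ count those received by Bob but erased for Eve. So $N_1\sim\mathrm{Bin}(n,p)$ and $N_2\sim\mathrm{Bin}(n,q)$. We write $\Delta$ for total variation distance, $\Phi$ for the standard normal distribution function, $[n]=\{1,\dots,n\}$, $\bar u=1-u$, and $X_S=(X_i)_{i\in S}$. Logarithms are to base $2$, and matrices are over $\mathbb F_2$.

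\begin{definition}
In an \emph{$(n,m)$-protocol}, Alice has inputs $K_0,K_1\in\{0,1\}^m$ and Bob has input $U\in\{0,1\}$. Both have private coins. Alice uses the channel $n$ times. Before, between and after these uses, they exchange finitely many messages over a noiseless public channel that Eve reads. Each transmission is a function of what its sender has seen. Finally Bob outputs $\hat K\in\{0,1\}^m\cup\{\bot\}$.
\end{definition}

Let $\F$ be the public transcript. The view $V_A$ consists of $(K_0,K_1,X^n,\F)$ and Alice's coins, $V_B$ consists of $(U,Y^n,\F)$ and Bob's coins, and $V_E=(Z^n,\F)$.

\begin{definition}
A protocol has \emph{errors $(\delta_0,\delta_A,\delta_B,\delta_E)$ for honest-but-curious users} if, when it is run on independent uniform inputs,
\begin{align}
P[\hat K\ne K_U]&\le\delta_0,\label{eq:d0}\\
\Delta(P_{V_A|U=0},P_{V_A|U=1})&\le\delta_A,\label{eq:dA}\\
\Delta(P_{K_{\bar U}V_B},P_{K_{\bar U}}\times P_{V_B})&\le\delta_B,\label{eq:dB}\\
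\Delta(P_{K_0K_1UV_E},P_{K_0K_1U}\times P_{V_E})&\le\delta_E.\label{eq:dE}
\end{align}
\end{definition}

\begin{definition}\label{def:mal}
The protocol has these errors \emph{for malicious users} if, in addition, the following hold.
\begin{enumerate}[(i)]
\item For every strategy of Alice there is a random triple $(\tilde V,\tilde K_0,\tilde K_1)$ such that, against an honest Bob with either input $u$, the law of $(V_A,\hat K)$ is within distance $\delta_A$ of the law of $(\tilde V,\tilde K_u)$.
\item For every strategy of Bob there is a randomized simulator that chooses a bit $U^*$, is told $K_{U^*}$ only, and outputs a view. For every value of an honest Alice's input, the law of this output is within distance $\delta_B$ of the law of $V_B$.
\end{enumerate}
\end{definition}

Bob can generate $Z^n$ from $Y^n$, so (ii) also covers a coalition of Bob and Eve. A coalition of Alice and Eve is not covered, and (\ref{eq:dE}) concerns honest executions only.

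\begin{definition}
$\Mh(n;\alpha,\beta,\eta)$ and $\Mm(n;\alpha,\beta,\eta)$ are the largest $m$ for which some $(n,m)$-protocol has errors satisfying
\[
\delta_0+\delta_A\le\alpha,\qquad\delta_B\le\beta,\qquad\delta_E\le\eta
\]
for honest-but-curious and for malicious users, respectively. The \emph{total error} is $\delta_0+\delta_A+\delta_B+\delta_E$.
\end{definition}

Clearly $\Mm\le\Mh$.

\section{Summary of Results}
\label{sec:results}

Our first result gives the second-order term. Let $(G_1,G_2)$ be a centred Gaussian pair with variances $p(1-p)$ and $q(1-q)$ and covariance $-pq$.

\begin{theorem}\label{thm:second}
Fix $\beta,\eta\in(0,1)$ and let $2^{-\sqrt n}\le\alpha_n\le1/\sqrt n$. Then $\Mh(n;\alpha_n,\beta,\eta)$ and $\Mm(n;\alpha_n,\beta,\eta)$ are both equal to
\[
nC+a\sqrt n+O(\log n),\qquad
a=\begin{cases}
\sqrt{p(1-p)}\,\Phi^{-1}(\beta),&p<q,\\
\sqrt{q(1-q)}\,\Phi^{-1}(\eta),&p>q,\\
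\min\{\sqrt{p(1-p)}\,\Phi^{-1}(\beta),\,a_\eta\},&p=q,
\end{cases}
\]
where $a_\eta$ solves $P[\min\{G_2,\frac12(G_1+G_2)\}<a_\eta]=\eta$. Moreover, at any fixed rate above $C$, the total error of every protocol is at least $1-2^{-\Omega(n)}$.
\end{theorem}

The term $\frac12(G_1+G_2)$ appears because both strings must be hidden behind Eve's $N_1+N_2$ erasures. The corresponding rate bound $\frac12(p+q)$, found in~\cite{MDPD17,PKL}, is redundant for the capacity of a degraded channel. It is not redundant at second order: for $p=q$ and $\beta=\eta$ it strictly lowers $a$.

For $p<q$ we can say much more. Define the binomial quantile
\[
b_n(x)=\max\{m\in\mathbb Z: P[N_1<m]\le x\},\qquad 0<x<1.
\]

\begin{theorem}\label{thm:sharp}
Let $p<q$. There are $\kappa>0$, $\ell$ and $n_0$, depending only on $\epsilon_1,\epsilon_2$, such that the following hold for $n\ge n_0$.
\begin{enumerate}[(a)]
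\item For $2^{-\kappa n}\le\varepsilon\le\frac12$, the largest $m$ attainable with total error at most $\varepsilon$ is within $\ell$ of $b_n(\varepsilon)$, for both kinds of users.
\item For $2^{-\kappa n}\le\alpha\le\frac13$, $0\le\beta\le\frac16$ and $\eta\ge2^{-\kappa n}$,
\[
|\Mh(n;\alpha,\beta,\eta)-b_n(\alpha+\beta)|\le\ell.
\]
\item If in addition $\beta\ge2^{-\kappa n}$, then
\[
b_n(\beta)-\ell\le\Mm(n;\alpha,\beta,\eta)\le b_n(\beta)+10\sqrt n.
\]
\end{enumerate}
\end{theorem}

For fixed $\alpha$ and a sufficiently small fixed $\beta>0$, parts (b) and (c) give $\Mh-\Mm=\Theta(\sqrt n)$. So the agreement of the two models in Theorem~\ref{thm:second} can fail when $\alpha_n$ does not vanish. For exponentially small $\beta$ the rates themselves differ. Let $D(\cdot\|\cdot)$ be the binary divergence in bits.

\begin{corollary}\label{cor:exp}
Let $p<q$, and fix $\alpha\in(0,\frac13]$, $\eta\in(0,1]$ and $\theta\in(0,\kappa]$. Let $R_\theta\in(0,p)$ solve $D(R_\theta\|p)=\theta$. Then
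\[
\lim_{n\to\infty}\tfrac1n\Mm(n;\alpha,2^{-n\theta},\eta)=R_\theta\;<\;C=\lim_{n\to\infty}\tfrac1n\Mh(n;\alpha,2^{-n\theta},\eta).
\]
\end{corollary}

Taking $\epsilon_2=\eta=1$ removes Eve, so these results also apply to two-party OT over a BEC($\epsilon_1$) with $0<\epsilon_1<\frac12$. We do not determine the $\sqrt n$ coefficient of $\Mm$ for non-vanishing $\alpha$, or the exponents for $p\ge q$.

\section{Achievability}
\label{sec:ach}

We first describe the protocol informally. Bob discards a fixed number $d$ of positions and divides the rest into two lists of equal length. One list is fully received. The other holds all remaining erasures, and its received bits sit exactly on a test set that Bob has picked in advance. Alice's challenge leaves him free to choose the test set of one list, and then determines the test set of the other. Bob must return a hash of all tested bits. Each key is a hash of one list together with all tested bits, so every bit that Bob received and Eve missed contributes to his key. Eve can tell which list was received. Bob therefore selects that list at random and links it to $U$ by one encrypted bit.

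If $p\le q$, let $\mu=p$. If $p>q$, fix $\mu$ with $q<\mu<\min\{p,1-p\}$. In both cases $C\le\mu<1-p$. Put
\[
h=\Big\lfloor\frac{n(1-p+\mu)}2\Big\rfloor,\qquad d=n-2h,\qquad
\gamma=\tfrac14\min\{\mu,1-p-\mu\},\qquad Q=\lfloor e^{\gamma^2n/8}\rfloor,\qquad w=\lceil8/\gamma^2\rceil.
\]
Then $d=n(p-\mu)+O(1)$, and $d\in\{0,1\}$ if $p\le q$.

Say that a set $T$ \emph{misses} a set $S$ if $|T\cap S|<\gamma|S|$. For each integer $t\in[\gamma n,h]$, fix $t$-element sets $\mathcal T_t(c)\subseteq[h]$, $c\in\mathbb Z_Q$, such that for every $S\subseteq[h]$,
\begin{align}
\#\{c:\mathcal T_t(c)\text{ misses }S\}&\le2Qe^{-\gamma|S|/4}+n,\label{eq:T1}\\
\#\{c:\mathcal T_t(c)\text{ misses }S\}&\le w\quad\text{if }|S|\ge\gamma n.\label{eq:T2}
\end{align}
Such sets exist by Lemma~\ref{lem:tests} in Appendix~\ref{app:useful}.

\begin{protocol}\label{prot}
The parameters are positive integers $n,m,\lambda$. A user who receives a malformed message quits. If either user quits, Bob outputs $\bot$.
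\begin{enumerate}[1.]
\item \textbf{Alice} sends $n$ independent uniform bits $X^n$ over the channel.

\item \textbf{Bob} sets $k=N_1-d$ and $t=h-k$, and quits if $k<2\gamma n$ or $t<\gamma n$. He draws $J\in\{0,1\}$ and $c'\in\mathbb Z_Q$ uniformly. He arranges $[n]$ into three disjoint ordered lists $L_*,L_0,L_1$ of lengths $d,h,h$. The arrangement is uniform among those in which the erased indices fill exactly $L_*$ and the places of $L_{\bar J}$ outside $\mathcal T_t(c')$. He announces $t\in[\gamma n,h]$ and the lists.

\item \textbf{Alice} announces a uniform $c\in\mathbb Z_Q$.

\item \textbf{Bob} sets $c_{\bar J}=c'$ and $c_J=c-c'$, and announces $c_0$. This determines $c_1=c-c_0$. Let $T_i$ be the set of indices in the places $\mathcal T_t(c_i)$ of $L_i$, and let $T=T_0\cup T_1$.

\item \textbf{Alice} announces uniform matrices $A$ and $A'$, with $\lambda$ rows and one row respectively, whose columns are indexed by $T$.

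\item \textbf{Bob} announces $v=AX_T$ and $\varphi=U\oplus J\oplus A'X_T$.

\item \textbf{Alice} quits if $v\ne AX_T$. Otherwise she sets $f=\varphi\oplus A'X_T$. For $i=0,1$ she draws a uniform matrix $H_i$ with $m$ rows and columns indexed by $L_i\cup T$, and sets $S_i=H_iX_{L_i\cup T}$. She announces
\[
H_0,\quad H_1,\quad K_0\oplus S_f,\quad K_1\oplus S_{1\oplus f}.
\]

\item \textbf{Bob} knows $X_{L_J\cup T}$ and hence $S_J=S_{U\oplus f}$. He decrypts and outputs $K_U$.
\end{enumerate}
\end{protocol}

\begin{lemma}\label{lem:ach}
There are $\omega\ge2$, $\rho\in(\frac12,1)$ and $\zeta_0,\kappa_0>0$, depending only on $\epsilon_1,\epsilon_2$, with the following property. For all large $n$, all $m\le n(C+\zeta_0)$ and all $\lambda\le\zeta_0n$, Protocol~\ref{prot} has these errors for malicious users:
\begin{align*}
\delta_0&=2^{-\kappa_0n},\qquad\delta_A=0,\\
\delta_B&=\Ex\big[\min\{1,\omega\rho^{N_1-d-m}\}\big]+2^{-\lambda}+2^{-\kappa_0n},\\
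\delta_E&=P\big[\min\{N_2-m,\;N_1+N_2-d-2m\}<2\lambda\big]+2^{2-\lambda}+2^{-\kappa_0n}.
\end{align*}
\end{lemma}

The proof is in Appendix~\ref{app:ach}. Its outline is as follows.
\begin{itemize}
\item An honest run fails only if $N_1$ is far from its mean.
\item Alice sees a uniform arrangement and a uniform $c_0$, whatever $J$ is. So $J$ acts as a one-time pad for $U$.
\item If Bob passes the test, all but a few of the erasures in the two lists lie in the untested part of one list. They hide the key of that list.
\item The check value, the pad $A'X_T$ and the two keys are linear functions of bits that Eve missed. A rank computation shows when they are jointly uniform.
\end{itemize}

\section{Converse}
\label{sec:conv}

The bounds of this section apply to all protocols, including those that interleave public discussion with channel uses. They are proved in Appendix~\ref{app:conv}.

\begin{lemma}\label{lem:conv}
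If an $(n,m)$-protocol has errors $(\delta_0,\delta_A,\delta_B,\delta_E)$ for honest-but-curious users, then for every $\lambda\ge0$,
\begin{align}
\delta_0+\delta_A+\delta_B&\ge\Ex\big[(1-2^{N_1-m})^+\big],\label{eq:c1}\\
\delta_0+\delta_E&\ge P[N_2\le m-2\lambda]-2\cdot2^{-\lambda},\label{eq:c2}\\
3\delta_0+\delta_A+\delta_E&\ge P\big[\min\{N_2-m,\;N_1+N_2-2m\}\le-2\lambda\big]-3\cdot2^{-\lambda}.\label{eq:c3}
\end{align}
\end{lemma}

The proof uses the fact that $(X^n,\F)$ nearly determines both strings, which appears in entropy form in~\cite[Lemma~5]{MDPD17}. Inequality (\ref{eq:c2}) is the conditional independence testing argument of~\cite{TW,HTW14}, specialized to this channel.

The next bound needs a malicious Bob. Unlike (\ref{eq:c1}), it does not subtract $\delta_0+\delta_A$ from the leakage.

\begin{lemma}\label{lem:attack}
There is $\zeta_2>0$, depending only on $p$, such that the following holds for all large $n$ and all $m\in[n(p-\zeta_2),\,np+8\sqrt n]$. If an $(n,m)$-protocol has errors $(\delta_0,\delta_A,\delta_B,\delta_E)$ for malicious users and $\delta_0+\delta_A\le\frac13$, then
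\[
\delta_B\ge P[N_1<m-10\sqrt n].
\]
\end{lemma}

\section{Proofs of Theorems~\ref{thm:second} and~\ref{thm:sharp}}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Take $\lambda=\lceil\log n\rceil$ and write $m=nC+x\sqrt n$, with $x$ in a bounded interval. Define
\[
\Psi_B(x)=\begin{cases}P[G_1<x],&p\le q,\\0,&p>q,\end{cases}
\qquad
\Psi_E(x)=\begin{cases}0,&p<q,\\P[G_2<x],&p>q,\\P[\min\{G_2,\frac12(G_1+G_2)\}<x],&p=q.\end{cases}
\]
We use the Berry--Esseen theorem in the following form~\cite{Bentkus}. For a normalized sum of $n$ i.i.d.\ bounded vectors with nonsingular covariance, the probability of every convex set is within $O(n^{-1/2})$ of its Gaussian limit, uniformly in the set. We apply it to $N_1$ if $p<q$, to $N_2$ if $p>q$, and to $(N_1,N_2)$ if $p=q$. In the last case $p<\frac12$, so the covariance is nonsingular, and the events involving a minimum have convex complements.

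The expectation in Lemma~\ref{lem:ach} is at most $P[N_1<m+d+O(\log n)]+1/n$. If $p<q$, then $N_2-m$ and $N_1+N_2-d-2m$ have means that are positive and linear in $n$. If $p>q$, the same holds for $N_1-d-m$ and $N_1+N_2-d-2m$, because $\mu>q$. By Hoeffding's inequality these terms contribute $2^{-\Omega(n)}$. So for large $n$ Protocol~\ref{prot} has $\delta_0+\delta_A\le\alpha_n$ and
\[
\delta_B\le\Psi_B(x)+O\Big(\frac{\log n}{\sqrt n}\Big),\qquad
\delta_E\le\Psi_E(x)+O\Big(\frac{\log n}{\sqrt n}\Big).
\]
The right side of (\ref{eq:c1}) is at least $P[N_1\le m-\lambda]-2^{-\lambda}$. Hence, by Lemma~\ref{lem:conv}, every protocol with $\delta_0+\delta_A\le\alpha_n$ has
\[
\delta_B\ge\Psi_B(x)-O\Big(\frac{\log n}{\sqrt n}\Big),\qquad
\delta_E\ge\Psi_E(x)-O\Big(\frac{\log n}{\sqrt n}\Big).
\]
Each of $\Psi_B,\Psi_E$ is either zero or has a continuous positive derivative. The number $a$ is the largest $x$ with $\Psi_B(x)\le\beta$ and $\Psi_E(x)\le\eta$. So, for a large enough constant $z$, the length $\lfloor nC+a\sqrt n-z\log n\rfloor$ is attainable for malicious users, while $\lceil nC+a\sqrt n+z\log n\rceil$ violates Lemma~\ref{lem:conv}. So does every larger length, since the right sides of (\ref{eq:c1})--(\ref{eq:c3}) are nondecreasing in $m$.

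Finally, let $m\ge n(C+\xi)$ with $\xi>0$. Use (\ref{eq:c1}) if $C=p$, and (\ref{eq:c2}) with $\lambda=\xi n/4$ if $C=q$. Hoeffding's inequality gives total error at least $1-2^{-\Omega(n)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\zeta_1=\min\{\zeta_0,(q-p)/8\}$, $\lambda=\lfloor\zeta_1n\rfloor$ and
\[
\psi(m)=\Ex\big[\min\{1,\omega\rho^{N_1-1-m}\}\big].
\]
For $m\le n(p+\zeta_1)$, both $N_2-m$ and $N_1+N_2-d-2m$ have mean at least $6\zeta_1n-1$. By Lemma~\ref{lem:ach} and Hoeffding's inequality, there is $\kappa_1>0$ such that for large $n$ Protocol~\ref{prot} has errors
\begin{equation}\label{eq:errs}
\delta_A=0,\qquad\delta_B=\psi(m)+\delta',\qquad\delta_0+\delta_E+\delta'\le2^{-2\kappa_1n},
\end{equation}
where $\delta'\ge0$. Lemma~\ref{lem:bin} of Appendix~\ref{app:useful} gives $0<\zeta\le\min\{\zeta_1,\zeta_2\}$ and an integer $\ell\ge2$ such that, for $|m-np|\le\zeta n$,
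\begin{equation}\label{eq:sandwich}
\psi(m)+2^{-\kappa_1n}\le P[N_1<m+\ell],\qquad
\Ex\big[(1-2^{N_1-m})^+\big]\ge P[N_1<m-2].
\end{equation}
By Hoeffding's inequality we can choose $0<\kappa<\min\{\kappa_1,D(0\|p)\}$ so that $|b_n(x)-np|\le\zeta n/2$ for all $x\in[2^{-\kappa n},\frac12]$ and large $n$. Below, $x$ lies in this interval.

\emph{Upper bounds in (a) and (b).} Suppose $m\ge b_n(x)+3$. By (\ref{eq:c1}), monotonicity in $m$ and (\ref{eq:sandwich}),
\[
\delta_0+\delta_A+\delta_B\ge P[N_1<b_n(x)+1]>x.
\]
Take $x=\varepsilon$ for (a) and $x=\alpha+\beta$ for (b).

\emph{Lower bounds in (a) and (c).} For $m=b_n(x)-\ell$, (\ref{eq:sandwich}) gives $\psi(m)\le x-2^{-\kappa_1n}$. By (\ref{eq:errs}) the total error is at most $x$, and $\delta_0,\delta_E\le2^{-\kappa n}$. Take $x=\varepsilon$ for (a) and $x=\beta$ for (c).

\emph{Lower bound in (b).} Take $x=\alpha+\beta$ and $m=b_n(x)-\ell$. Let $\mathcal D$ be the event that Step~7 is reached and, for some $i$, the $k$ columns of $H_i$ indexed by $L_i\setminus T$ have rank below $m$. A uniform $m\times k$ matrix has rank below $m$ with probability at most $2^{m-k}$, so $P[\mathcal D]\le\psi(m)$.

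Modify Step~7 so that on $\mathcal D$, with probability $\alpha/x$, Alice quits instead of sending her message. This keeps $\delta_A=0$. It does not increase $\delta_E$, since Eve's new view is a randomized function of her old one. By part~3 of Appendix~\ref{app:ach}, $K_{\bar U}$ is uniform given an honest Bob's view unless $\mathcal D$ occurs and Alice continues. So (\ref{eq:dB}) holds with $(\beta/x)\psi(m)\le\beta$. The failure probability is at most
\[
2^{-2\kappa_1n}+\frac\alpha x\,(x-2^{-\kappa_1n})\le\alpha,
\]
because $\alpha/x\ge2^{-\kappa_1n}$.

\emph{Upper bound in (c).} Let $m=\Mm(n;\alpha,\beta,\eta)$. We may assume $m\ge b_n(\beta)\ge n(p-\zeta_2)$. By (b) and Chebyshev's inequality, $m\le b_n(\frac12)+\ell\le np+8\sqrt n$ for large $n$. Lemma~\ref{lem:attack} gives $P[N_1<m-10\sqrt n]\le\beta$, that is, $\lceil m-10\sqrt n\rceil\le b_n(\beta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
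The law of large numbers gives $b_n(\alpha+2^{-n\theta})/n\to p$. For $0<R<p$ we have $P[N_1<nR]=2^{-nD(R\|p)+o(n)}$, so $b_n(2^{-n\theta})/n\to R_\theta$. Now apply parts (b) and (c) of Theorem~\ref{thm:sharp}.
\end{proof}

\appendices

\section{Proof of Lemma~\ref{lem:ach}}
\label{app:ach}

Set $\omega=2w+2$, $\rho=e^{-\gamma/16}$ and $\zeta_0=\gamma\epsilon_2/4$. The terms $2^{-\Omega(n)}$ below are uniform in $m$ and $\lambda$, and $\kappa_0$ is chosen small enough to absorb them. Let $E$ be the set of indices erased for Bob. Put $k=N_1-d$, whether or not Bob is honest.

\medskip\noindent\textbf{1) Correctness.}
An honest run fails only if Bob quits in Step~2. We have $\Ex[k]=n\mu+O(1)\ge4\gamma n-O(1)$ and $\Ex[h-k]=n(1-p-\mu)/2+O(1)\ge2\gamma n-O(1)$. So he quits with probability $2^{-\Omega(n)}$.

\medskip\noindent\textbf{2) Security against Alice.}
Let Alice use any strategy. Bob is silent during Step~1, so $E$ is independent of her coins and of $X^n$. Whether he quits in Step~2 depends only on $N_1$.

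Suppose he continues, and condition on her coins, $X^n$, $N_1$, $J$ and $c'$. The places that must hold erased indices are then fixed, and there are $d+h-t=N_1$ of them. A given arrangement can arise from exactly one set $E$. Its probability is therefore
\[
\binom n{N_1}^{-1}\frac1{N_1!\,(n-N_1)!}=\frac1{n!}.
\]
Hence $(J,c')$ is uniform given Alice's view after Step~3. For either value of $J$ the message $c_0$ is uniform, so $J$ is still uniform given her view after Step~5.

Bob has received every bit of $X_T$, so $v$ and $A'X_T$ are functions of that view. Thus $\varphi$ is uniform given that view, for either value of $U$. It follows that the law of $V_A$ does not depend on $U$.

Let $\tilde K_u$ be the ciphertext with index $u$ that Alice sent, plus $H_{u\oplus f}X_{L_{u\oplus f}\cup T}$, where $f=\varphi\oplus A'X_T$. If someone quit, let $\tilde K_u=\bot$. These are functions of $V_A$, and $\hat K=\tilde K_U$. So (\ref{eq:dA}) and Definition~\ref{def:mal}(i) hold with $\delta_A=0$.

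\medskip\noindent\textbf{3) Security against an honest Bob.}
If Bob quits, his view is independent of the strings. Otherwise $L_{\bar J}\setminus T$ consists of $k$ erased indices, and the bits there are used only in $S_{\bar J}$, the key for $K_{\bar U}$. If $H_{\bar J}$ has rank $m$ on these columns, then $K_{\bar U}$ is uniform given $V_B$. This rank is determined by $V_B$. So the left side of (\ref{eq:dB}) is at most the probability that the rank is deficient. That is at most $\Ex[\min\{1,2^{m-k}\}]$, which is below the stated $\delta_B$.

\medskip\noindent\textbf{4) Security against a malicious Bob.}
Fix his strategy, and condition on his coins and on $Y^n$. This fixes $E$ and his message in Step~2, which we may assume is well formed. Let $s_i=|E\cap L_i|$, and let $j$ be the smallest index with $s_j\le s_{\bar j}$. After Step~4, let
\[
u_i=|E\cap T_i|,\qquad W=(E\cap L_{\bar j})\setminus T.
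\]
At most $d$ erasures lie in $L_*$, so $s_0+s_1\ge k$ and
\begin{equation}\label{eq:W}
|W|\ge k-s_j-u_{\bar j}.
\end{equation}

\emph{The simulator.} It runs Bob, the channel and Alice up to the computation of $S_0,S_1$, which does not require the strings. If the run has stopped, it outputs Bob's view. Otherwise it chooses $U^*=j\oplus f$. It completes the view with $H_0,H_1$, the true ciphertext $K_{U^*}\oplus S_j$, and a uniform string in place of the other ciphertext.

The set $W$ is determined by Bob's coins, $Y^n$ and $c$, and it is disjoint from $L_j\cup T$. So $X_W$ is uniform given these variables, all the matrices and all other bits of $X^n$, and it enters only $S_{\bar j}$. If $H_{\bar j}$ has rank $m$ on the columns $W$, the real and simulated views have the same conditional law. For every input of Alice, the simulation error is therefore at most
\begin{equation}\label{eq:simerr}
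P[\text{Bob passes the check in Step 7 and $H_{\bar j}$ has rank below $m$ on $W$}].
\end{equation}

\emph{Passing the check.} Given Bob's view after Step~5, $X_E$ is uniform. So he passes with probability at most $2^{-\operatorname{rank}A_1}$, where $A_1$ consists of the columns of $A$ indexed by $E\cap T$. The mean of $2^{-\operatorname{rank}A_1}$ over $A$ equals the probability that $A_1y=0$ for an independent uniform vector $y$. Hence
\begin{equation}\label{eq:pass}
P[\text{pass}\mid c]\le2^{-(u_0+u_1)}+2^{-\lambda}.
\end{equation}

\emph{Misplaced erasures.} Suppose $k\ge2\gamma n$, so that $s_{\bar j}\ge\gamma n$. We claim that for every $r>0$,
\begin{equation}\label{eq:tail}
P[\text{pass},\ s_j+u_{\bar j}\ge2r]\le(2w+1)e^{-\gamma r/4}+\frac{wn}Q+2^{-\lambda}.
\end{equation}
If $s_j<r$, the event requires $u_{\bar j}>r$, and (\ref{eq:pass}) gives the claim.

Now let $s_j\ge r$. Call a pair $(c_0,c_1)$ \emph{weak} if, for both $i$, the set $\mathcal T_t(c_i)$ misses the set of erased places of $L_i$. Apply (\ref{eq:T1}) to $L_j$ and (\ref{eq:T2}) to $L_{\bar j}$. There are at most $w(2Qe^{-\gamma r/4}+n)$ weak pairs, and they are fixed before $c$ is drawn. So $c$ is the sum of a weak pair with probability at most $2we^{-\gamma r/4}+wn/Q$. For every other $c$, any reply in Step~4 has $u_i\ge\gamma s_i\ge\gamma r$ for some $i$. By (\ref{eq:pass}), Bob then passes with probability at most $2^{-\gamma r}+2^{-\lambda}$. This proves (\ref{eq:tail}).

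\emph{Conclusion.} Suppose also $k>m$, and take $r=(k-m)/4$. If $s_j+u_{\bar j}<2r$, then $|W|>m+2r$ by (\ref{eq:W}). The freshly drawn $H_{\bar j}$ then has rank below $m$ on $W$ with probability at most $2^{-2r}$. So (\ref{eq:simerr}) is at most
\[
(2w+2)e^{-\gamma r/4}+\frac{wn}Q+2^{-\lambda}=\omega\rho^{k-m}+\frac{wn}Q+2^{-\lambda}.
\]
It is always at most $1$. We now average over Bob's coins and $Y^n$. Since $wn/Q$ and $P[k<2\gamma n]$ are $2^{-\Omega(n)}$, we obtain the stated $\delta_B$.

\medskip\noindent\textbf{5) Secrecy from Eve.}
Both users are honest. If Bob quits, nothing sent depends on the inputs, so suppose he continues. Let $B$ be the set of the $N_2$ indices received by Bob and erased for Eve, and let $W=L_{\bar J}\setminus T$. Then $B\subseteq L_J\cup T$, $|W|=k$ and $B\cap W=\emptyset$.

Let $\Xi$ consist of both erasure patterns, $J,c',c$, the lists, all the matrices, and the bits of $X^n$ outside $B\cup W$. It is independent of the inputs. It determines all of $V_E$ except $v$, $\varphi$ and the two ciphertexts. Given $\Xi$, the vector
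\[
(AX_T,\;A'X_T,\;S_J,\;S_{\bar J})
\]
is an affine function of the uniform vector $X_{B\cup W}$. If its linear part has full row rank, then $v$, $\varphi$ and the ciphertexts are jointly uniform for every input. Giving $\Xi$ to Eve, we see that the left side of (\ref{eq:dE}) is at most the probability that the row rank is not full.

Fix a nonempty set of rows and consider their sum, with the matrices random. The sum is uniform on the columns
\begin{itemize}
\item $B\cap T$, if only rows of $A$ and $A'$ are used;
\item $B$, if rows of $H_J$ but not of $H_{\bar J}$ are used;
\item $(B\cap T)\cup W$, if rows of $H_{\bar J}$ but not of $H_J$ are used;
\item $B\cup W$, if rows of both are used.
\end{itemize}
Given the sets, a union bound shows that some such sum vanishes with probability at most
\begin{equation}\label{eq:rank}
2^{\lambda+1}\big(2^{-|B\cap T|}+2^{m-N_2}+2^{m-k-|B\cap T|}+2^{2m-k-N_2}\big).
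\end{equation}

The set $T$ consists of $2t\ge2\gamma n$ received indices and is independent of the second erasure channel. So, except with probability $2^{-\Omega(n)}$, we have $|B\cap T|\ge\gamma\epsilon_2n=4\zeta_0n$ and $k\ge n(C-\zeta_0)$. The first and third terms of (\ref{eq:rank}) then contribute at most $2^{1-\zeta_0n}$ each. The other two contribute at most $2^{2-\lambda}$ together, unless $\min\{N_2-m,\,k+N_2-2m\}<2\lambda$. This gives the stated $\delta_E$. \qed

\section{Proofs of Lemmas~\ref{lem:conv} and~\ref{lem:attack}}
\label{app:conv}

We use a standard fact. Suppose two parties hold independent random variables and exchange messages, each a function of the sender's variable and the earlier messages. Then the variables are independent given the transcript, because the pairs of values that produce a given transcript form a product set.

In an honest run, regard each $X_i$ as a message and Bob's erasure pattern as part of his variable. The fact shows that $(K_0,K_1)$ is independent of $(U,\hat K)$ given $(X^n,\F)$. Let $g_u=g_u(X^n,\F)$ be a most likely value of $K_u$ given $(X^n,\F)$. With all probabilities conditioned on $(X^n,\F)$,
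\[
P[\hat K=K_U]=\sum_{u,y}P[U=u,\hat K=y]\,P[K_u=y]\le\sum_uP[U=u]\,P[K_u=g_u]=P[K_U=g_U].
\]
Averaging gives $P[g_U\ne K_U]\le\delta_0$. Each event $\{g_u\ne K_u\}$ is determined by $V_A$, so by (\ref{eq:dA}) its probabilities given $U=0$ and given $U=1$ differ by at most $\delta_A$. Therefore
\begin{equation}\label{eq:guess}
P[g_{\bar U}\ne K_{\bar U}]\le\delta_0+\delta_A,\qquad
P[(g_0,g_1)\ne(K_0,K_1)]\le2\delta_0+\delta_A.
\end{equation}

For $y\in\{0,1,\bot\}^n$, let $\mathcal L(y,\F)$ be the set of pairs $(g_0(x,\F),g_1(x,\F))$, as $x$ ranges over the binary strings that agree with $y$ in its unerased places. Here $g_u$ is defined arbitrarily on arguments of probability zero. If $y$ has $s$ erasures, then $|\mathcal L(y,\F)|\le2^s$.

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
Consider the event that $N_1<m$ and $K_{\bar U}$ is the $\bar U$-component of a pair in $\mathcal L(Y^n,\F)$. It depends only on $(K_{\bar U},V_B)$. By (\ref{eq:guess}), its probability is at least $P[N_1<m]-\delta_0-\delta_A$. Under the product law in (\ref{eq:dB}), its probability is at most $\Ex[2^{N_1-m}\mathbf 1\{N_1<m\}]$. This proves (\ref{eq:c1}).

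Next, let $\tilde P$ be the law of the protocol run over a modified channel. Whenever Bob receives a bit that is erased for Eve, this channel replaces the bit by an independent uniform one. The transition $x\mapsto(x,\bot)$ now has probability $q/2$ instead of $q$, while the transitions to $(x,x)$ and $(\bot,\bot)$ keep their probabilities. So, for every event $\mathcal A$ and every $s$,
\begin{equation}\label{eq:dom}
P[\mathcal A,\ N_2\le s]\le2^s\tilde P[\mathcal A].
\end{equation}

Under $\tilde P$, condition on $U$ and on Eve's erasure pattern. Regard the unerased $Z_i$ as messages from Alice. Bob's outputs at the other indices do not depend on the channel inputs, so they can be regarded as his private coins. By the fact above, $K_U$ and $\hat K$ are independent under $\tilde P$ given $\Gamma=(U,Z^n,\F)$. Let
\[
\mathcal M(\Gamma)=\{y\in\{0,1\}^m:\tilde P[\hat K=y\mid\Gamma]>2^{\lambda-m}\}.
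\]
Then $|\mathcal M(\Gamma)|\le2^{m-\lambda}$, and conditional independence gives $\tilde P[\hat K=K_U\notin\mathcal M(\Gamma)]\le2^{\lambda-m}$. By (\ref{eq:dom}) and (\ref{eq:d0}),
\begin{equation}\label{eq:list}
P[K_U\notin\mathcal M(\Gamma),\ N_2\le m-2\lambda]\le\delta_0+2^{-\lambda}.
\end{equation}
Under the product law in (\ref{eq:dE}), the event $\mathcal A_1=\{K_U\in\mathcal M(\Gamma)\}$ has probability at most $2^{-\lambda}$. This proves (\ref{eq:c2}).

Finally, let $\mathcal A_2$ be the event that $Z^n$ has at most $2m-2\lambda$ erasures and $(K_0,K_1)\in\mathcal L(Z^n,\F)$. Under the same product law, $\mathcal A_1\cup\mathcal A_2$ has probability at most $2\cdot2^{-\lambda}$. The sequence $Z^n$ has $N_1+N_2$ erasures. So by (\ref{eq:guess}) and (\ref{eq:list}), the event in (\ref{eq:c3}) occurs without $\mathcal A_1\cup\mathcal A_2$ with probability at most $3\delta_0+\delta_A+2^{-\lambda}$. This proves (\ref{eq:c3}).
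\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:attack}]
We use a change of measure, as in sphere-packing arguments. Let $p'=(m-8\sqrt n)/n\le p$, and for real $s$ let
\[
\Lambda(s)=\Big(\frac p{p'}\Big)^s\Big(\frac{1-p}{1-p'}\Big)^{n-s}.
\]
For small $\zeta_2$ and large $n$ we have $p'>0$ and $1\le\Lambda(s+1)/\Lambda(s)\le2$.

Let Alice be honest, with uniform inputs. Bob erases each bit he receives independently with probability $(p-p')/(1-p')$. He runs the honest program, with a uniform choice bit, on the resulting sequence. He also keeps the true output $Y^n$, whose number of erasures is still denoted $N_1$.

Let $P$ be the law of this execution, and let $P'$ be its law when the BEC($p$) is replaced by a BEC($p'$). The two experiments differ only in the law of the true erasure pattern, so $dP/dP'=\Lambda(N_1)$. Under $P'$, Alice and the honest program take part in exactly an honest run over a BEC($p$). Hence (\ref{eq:guess}) gives
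\[
P'[(K_0,K_1)\in\mathcal L(Y^n,\F)]\ge1-2\delta_0-\delta_A\ge\tfrac13.
\]

Let $I=[m-10\sqrt n,\,m-6\sqrt n]$, which is centred at $np'$. Chebyshev's inequality gives $P'[N_1\notin I]\le\frac1{16}$. Let $\mathcal A$ be the event that $N_1\in I$ and $(K_0,K_1)\in\mathcal L(Y^n,\F)$, so that $P'[\mathcal A]\ge\frac14$. With $\Lambda_0=\Lambda(m-10\sqrt n)$, we obtain
\begin{equation}\label{eq:three}
P[\mathcal A]\ge\frac{\Lambda_0}4,\qquad P[N_1\in I]\le2^{4\sqrt n}\Lambda_0,\qquad P[N_1<m-10\sqrt n]\le\frac{\Lambda_0}{16}.
\end{equation}

The event $\mathcal A$ depends only on the strings and Bob's view. Replace his view by the output of the simulator of Definition~\ref{def:mal}(ii). The simulated view has $N_1\in I$ with probability at most $P[N_1\in I]+\delta_B$, and its list then has at most $2^{m-6\sqrt n}$ entries. The string that the simulator did not request is uniform and independent of $U^*$ and of the simulated view. So $\mathcal A$ has simulated probability at most $2^{-6\sqrt n}(2^{4\sqrt n}\Lambda_0+\delta_B)$. It follows that
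\[
\delta_B\ge\frac{\Lambda_0}4-2^{-2\sqrt n}\Lambda_0-2^{-6\sqrt n}\delta_B.
\]
For $n\ge9$ this gives $\delta_B\ge\Lambda_0/5$. The last inequality in (\ref{eq:three}) completes the proof.
\end{proof}

\section{Two Useful Lemmas}
\label{app:useful}

\begin{lemma}\label{lem:tests}
For $n\ge3$ and each integer $t\in[\gamma n,h]$, there are $t$-element sets $\mathcal T_t(c)\subseteq[h]$, $c\in\mathbb Z_Q$, satisfying (\ref{eq:T1}) and (\ref{eq:T2}) for all $S\subseteq[h]$.
\end{lemma}

\begin{proof}
Choose the sets independently and uniformly, and fix $S$. Since $t/h\ge2\gamma$, the mean of $|\mathcal T_t(c)\cap S|$ is at least $2\gamma|S|$. A hypergeometric variable with mean $\nu$ falls below $\nu/2$ with probability at most $e^{-\nu/8}$. This is the Chernoff bound, which holds without replacement by~\cite[Theorem~4]{Hoeffding}. So the number $R$ of sets that miss $S$ is $\mathrm{Bin}(Q,\pi)$ with $\pi\le e^{-\gamma|S|/4}$.

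We have $\Ex[2^R]=(1+\pi)^Q\le2^{2Q\pi}$. By Markov's inequality, (\ref{eq:T1}) fails with probability at most $2^{-n}$. If $|S|\ge\gamma n$, then $P[R\ge w]\le(Q\pi)^w\le e^{-w\gamma^2n/8}\le e^{-n}$. There are at most $2^{n/2}$ sets $S$, and $2^{n/2}(2^{-n}+e^{-n})<1$.
\end{proof}

\begin{lemma}\label{lem:bin}
Fix $\omega'\ge1$, $\rho\in(0,1)$ and $\kappa_1>0$. There is an integer $\ell$ such that, for all sufficiently small $\zeta>0$, all large $n$ and all integers $m$ with $|m-np|\le\zeta n$,
\[
\Ex\big[\min\{1,\omega'\rho^{N_1-m}\}\big]+2^{-\kappa_1n}\le P[N_1<m+\ell],\qquad
\Ex\big[(1-2^{N_1-m})^+\big]\ge P[N_1<m-2].
\]
\end{lemma}

\begin{proof}
Let $\pi_s=P[N_1=s]$, and fix $\tau\in(1,\frac32]$ with $\rho\tau<1$. The ratio
\[
\frac{\pi_{s+1}}{\pi_s}=\frac{(n-s)p}{(s+1)(1-p)}
\]
decreases in $s$. For small $\zeta$ and large $n$, it is at most $\tau$ for $s\ge n(p-2\zeta)$ and at least $1/\tau$ for $s\le n(p+2\zeta)$. We also require $\tau^{2\zeta}<2^{\kappa_1}$.

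Choose an integer $r\ge0$ with $\omega'\rho^r\le(1-\rho\tau)/2$, and put $s=m+r$. The first expectation is at most
\[
P[N_1<s]+\omega'\rho^r\sum_{i\ge0}(\rho\tau)^i\pi_s\le P[N_1<s]+\frac{\pi_s}2.
\]
A mode of $N_1$ has probability at least $1/(n+1)$ and lies within $1$ of $np$. So $\pi_s\ge\tau^{-2\zeta n}/(n+1)\ge2\cdot2^{-\kappa_1n}$ for large $n$. The first inequality follows with $\ell=r+1$, and hence with any larger $\ell$.

For the second inequality,
\[
\Ex\big[(1-2^{N_1-m})^+\big]-P[N_1<m-2]\ge\tfrac34\pi_{m-2}-\sum_{i\ge1}2^{-2-i}\pi_{m-2-i}
\ge\pi_{m-2}\Big(\tfrac34-\tfrac14\sum_{i\ge1}\big(\tfrac34\big)^i\Big)=0.\qedhere
\]
\end{proof}

\end{document}
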